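# Which Unnormalized Models Admit Fisher Efficient Stein Estimators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Score Matching (SM), minimum Kernel Stein Discrepancy (KSD) and Discriminative Likelihood Estimation (DLE) fit a density without its normalization term. We determine when they reach the Cramér–Rao bound in exponential families. Finitely many Stein features can be efficient only if the gradient of the log-normalizer is a rational function, in which case the likelihood equations are tractable. SM on $\mathbb R^d$ is efficient exactly for Gaussian models built on a Jordan algebra, up to an ancillary factor. For one parameter, kernels can attain or even approach the bound on an interval only if the sufficient statistic is an extended generalized gamma convolution. The conditions for DLE and KSD have converses in natural families, where the efficient kernel is unique and explicit. Finally, for a class of one-parameter models with a bounded statistic, in any dimension, the best $b$ Stein features lose a fraction $\exp\{-(2+o(1))\,b\log b\}$ of the Fisher information.

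## 1 Introduction

Maximum likelihood is asymptotically efficient, but it needs the normalization term of the model. Estimators built on Stein's identity avoid that term, and a basic question is whether they must pay for this in variance.

Liu, Kanamori, Jitkrittum and Chen [14] introduced DLE and proved it efficient whenever the score is a linear combination of its Stein features. They verified this condition for Gaussian models. They left open how features should be chosen, and they observed that there is no clear objective for choosing the kernel of KSD in model fitting. Later work bounds the variance of SM [13, 19] and relates its efficiency to Wasserstein geometry [1, 17]. These results do not say which models admit an efficient choice of features or kernel, or whether an intractable model does.

We answer these questions for exponential families and for the three estimators whose variances are compared in [14].

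* **DLE.** If $b$ features are efficient, then $\nabla\log Z$ is a ratio of explicit determinants of order at most $b+1$ (Theorem 1). So the efficiency condition of [14] can hold on a set of positive measure only when the likelihood equations are tractable.
* **SM.** We list all smooth positive exponential families on $\mathbb R^d$ for which SM is efficient (Theorem 3). The proof rests on a rigidity property of function spaces closed under $(u,v)\mapsto\langle\nabla u,\nabla v\rangle$.
* **KSD.** With one parameter, efficiency forces the mean map to be operator monotone (Theorem 5). Otherwise there is a loss that no kernel removes, and it can be almost total. For natural families we find the only kernel that can be efficient, and show that it works whenever this obstruction is absent (Theorem 6). This includes models with non-elementary normalizers.
* **The number of features.** On models such as the $\tanh$ model of [14], we find the sharp rate at which the best features approach the bound along a line of parameters (Theorem 7). The rate is set by the complex zeros of the normalizer.

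## 2 Background

### 2.1 Problem: Efficient Inference without the Normalization Term

We observe i.i.d. samples $x_1,\dots,x_n$ from

$$p_\theta(x)=h(x)\exp\{\theta^\top\psi(x)\}/Z(\theta),\qquad x\in\mathcal X\subset\mathbb R^d,\quad \theta\in\Theta\subset\mathbb R^k .$$

**Assumption 1.** $\mathcal X$ is open and connected. The functions $h>0$ and $\psi$ are $C^\infty$ on $\mathcal X$, and $1,\psi_1,\dots,\psi_k$ are linearly independent. $\Theta$ is open and convex, and $Z<\infty$ on $\Theta$.

This assumption is in force throughout. The family is *natural* if $d=k$ and $\psi(x)=x$. We set $h=0$ outside $\mathcal X$.

**Notations:** $\mu=\nabla\log Z$ is the mean map, $s_\theta=\psi-\mu(\theta)$ is the score, and $I(\theta)=\mathbb E_\theta[s_\theta s_\theta^\top]$ is the Fisher information. $\mathbb P_n$ is the sample average and $D\psi$ is the Jacobian of $\psi$. Constants $c,C$ may change from line to line.

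### 2.2 Stein Features and Three Estimators

For a smooth vector field $v$, let

$$T_\theta v=\operatorname{div}v+\langle\nabla_x\log p_\theta,v\rangle .$$

A *feature* is a field $v$, not depending on $\theta$, such that for all $\theta\in\Theta$ the functions $T_\theta v$ and $D\psi\,v$ are in $L^2(p_\theta)$ and $\mathbb E_\theta T_\theta v=0$. The features of [14] are the gradient fields $v=\nabla f$, so our impossibility results cover them. For $d=1$ the two notions coincide. Since $T_\theta v=T_\eta v+(\theta-\eta)^\top D\psi\,v$,

$$\mathbb E_\eta[T_\theta v]=(\theta-\eta)^\top\mathbb E_\eta[D\psi\,v].\tag{1}$$

**DLE.** Given $v_1,\dots,v_b$, let $P$ be the projection in $L^2(p_\theta)$ onto $\operatorname{span}\{T_\theta v_j\}$. Under the regularity conditions of [14, Lemma 3], DLE has asymptotic variance $\mathbb E_\theta[Ps_\theta(Ps_\theta)^\top]^{-1}$. We therefore define its efficiency $\mathrm{eff}(\theta)$ as the largest $c$ with

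$$\mathbb E_\theta[Ps_\theta(Ps_\theta)^\top]\succeq cI(\theta).$$

The features are *efficient at* $\theta$ if $\mathrm{eff}(\theta)=1$, that is, if every coordinate of $s_\theta$ is in the span.

**SM.** The SM estimator [10] solves $\mathbb P_nT_\theta\nabla\psi_a=0$ for $a=1,\dots,k$. Its efficiency is that of the features $\nabla\psi_1,\dots,\nabla\psi_k$. This is also the choice suggested for DLE in [14, Proposition 2].

**KSD.** A *kernel* is $K(x,y)=\int v_t(x)v_t(y)^\top U(dt)$, where $U$ is a positive measure, the $v_t$ are features, and

$$\int\mathbb E_\theta\big[(T_\theta v_t)^2+\|D\psi\,v_t\|^2\big]U(dt)<\infty\qquad\text{for all }\theta\in\Theta.\tag{2}$$

Reproducing kernels satisfying these moment conditions have this form, with $v_t$ an orthonormal basis. The minimum KSD estimator [4] minimizes $\int(\mathbb P_nT_\theta v_t)^2U(dt)$.

## 3 Exact Efficiency of Finitely Many Stein Features

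### 3.1 Efficiency Forces a Rational Mean Map

**Theorem 1 (Finitely Many Features).**

(a) *Suppose $b$ features are efficient on a set of parameters of positive Lebesgue measure. Then $Q\mu_a=P_a$ on $\Theta$ for $a=1,\dots,k$, where $Q\not\equiv0$ and $P_a$ are polynomials of degree at most $b$. They are determinants of order at most $b+1$, formed from the values of $1$, $\psi_a$ and $T_\theta v_j$ at fixed points of $\mathcal X$.*

(b) *Conversely, let the family be natural, with $\mu_a=P_a/Q$ for polynomials of degree at most $N$. Suppose $h\in C^N(\mathbb R^k)$ and $(1+\|x\|)\,\partial^\alpha h/h\in L^2(p_\theta)$ for all $|\alpha|\le N$ and $\theta\in\Theta$. Then there are $k\binom{N+k-1}{k}$ features that are efficient wherever $Q(\theta)\ne0$.*

For $k=1$, under the conditions of (b), the least number of efficient features is therefore exactly the degree of the rational function $\mu$.

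*Proof of (a).* Let $r\le b$ be the largest number such that, after reordering, $1,T_\theta v_1,\dots,T_\theta v_r$ are linearly independent for some $\theta\in\Theta$. Choose $y_0,\dots,y_r\in\mathcal X$ so that

$$Q(\theta)=\det\big[\,1,\ T_\theta v_1(y_i),\ \dots,\ T_\theta v_r(y_i)\,\big]_{i=0}^r$$

is not identically zero. The entries are affine in $\theta$, so $\deg Q\le r$.

If $Q(\theta)\neq0$, maximality of $r$ and Stein's identity put every $T_\theta v_j$ in the span of the first $r$. If the features are also efficient at $\theta$, then

$$\psi_a=\mu_a(\theta)+\sum_{j\le r}c_jT_\theta v_j$$

almost everywhere, and hence everywhere by continuity. Cramer's rule gives $Q(\theta)\mu_a(\theta)=P_a(\theta)$, where $P_a$ is the determinant with first column replaced by $\psi_a(y_i)$. The analytic function $Q\mu_a-P_a$ vanishes on a set of positive measure, so it vanishes on $\Theta$. ∎

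Part (b) is proved in Appendix A.1. Part (a) turns efficient features into an algorithm: outside the zero set of $Q$, the exact likelihood gradient comes from one linear system of size at most $b+1$. It also applies to SM with any fixed matrix weight $W(x)$, whose features are $W\nabla\psi_a$.

**Corollary 2.** *Suppose that for some $w\neq0$ and every $\theta\in\Theta$, $\log\mathbb E_\theta\exp(t\,w^\top\psi)=o(t^2)$ as $|t|\to\infty$. Then every finite set of features is inefficient at almost every $\theta$.*

*Proof.* Otherwise, take $\theta$ with $Q(\theta)\ne0$. The entire function $M(t)=\mathbb E_\theta\exp(t\,w^\top\psi)$ has a rational logarithmic derivative, so $M=Re^{S}$ with real polynomials $R,S$. The growth condition gives $\deg S\le1$. Since $M$ is bounded on the imaginary axis, $R$ is constant. Then $w^\top\psi$ is constant, contrary to Assumption 1. ∎

The corollary covers every model with a bounded coordinate of $\psi$, such as the $\tanh$ model of [14]. It also covers polynomial energies with a free linear term and a positive definite leading form of degree at least four.

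### 3.2 The Models on Which Score Matching Is Efficient

A *Jordan algebra* will mean a linear space of symmetric matrices that contains the identity and is closed under squaring.

**Theorem 3 (Classification for SM).** *Let $\mathcal X=\mathbb R^d$ and let the $\nabla\psi_a$ be features. The following are equivalent.*

(i) *SM is efficient at $k+1$ affinely independent parameters.*

(ii) *SM is efficient at every parameter.*

(iii) *After a rigid motion, $x=(w,z,y)$ with blocks that may be empty, and*

$$\operatorname{span}\{1,\psi_1,\dots,\psi_k\}=\{w^\top Mw+c^\top w+c'^\top z+c'':\ M\in\mathcal J,\ c\in\mathcal M,\ c',c''\text{ arbitrary}\}.$$

*Here $\mathcal J$ is a Jordan algebra and $\mathcal M$ is a $\mathcal J$-invariant subspace. Up to an element of this span, $\log h=-\frac12z^\top Sz+H(y)$ with $S\succ0$.*

In (iii) the three blocks are independent. The block $w$ is Gaussian with precision in $\mathcal J$ and mean in $\mathcal M$. The block $z$ is Gaussian with free mean and known covariance, and $y$ is ancillary.

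Forbes and Lauritzen [8] showed that SM equals maximum likelihood in centered Gaussian Jordan models. Theorem 3 shows that, apart from means and an ancillary factor, there are no other examples. The main step is the following lemma, in which no polynomial structure is assumed. Write $\Gamma(u,v)=\langle\nabla u,\nabla v\rangle$.

**Lemma 4 (Rigidity).** *Let $\mathcal A\subset C^\infty(\mathbb R^d)$ be a finite-dimensional vector space that contains the constants and is closed under $\Gamma$. Then every element of $\mathcal A$ is a polynomial of degree at most two.*

Appendices A.2 and A.3 contain the proofs.

## 4 Fisher Efficiency of Kernel Stein Discrepancy

A kernel carries infinitely many features, so Theorem 1 does not restrict it. The restriction comes instead from positive definiteness. In this section $k=1$.

### 4.1 An Obstruction for All Kernels

Regard $\xi_\theta(x)=(T_\theta v_t(x))_t$ and $G(x)=(\langle\nabla\psi,v_t\rangle(x))_t$ as elements of $L^2(U)$, and put $\Phi(\theta)=\mathbb E_\theta G$. The KSD objective is quadratic in $\theta$, and its minimizer satisfies

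$$\hat\theta-\theta=-\langle\mathbb P_nG,\mathbb P_n\xi_\theta\rangle/\|\mathbb P_nG\|^2 .$$

If $\Phi(\theta)=0$, the population objective is constant and we set $\mathrm{eff}_K(\theta)=0$. Otherwise the asymptotic variance is $\mathbb E_\theta\zeta_\theta^2/\|\Phi(\theta)\|^4$, where $\zeta_\theta=\langle\Phi(\theta),\xi_\theta\rangle$. By (1),

$$\mathbb E_\eta\zeta_\theta=(\theta-\eta)\langle\Phi(\theta),\Phi(\eta)\rangle.\tag{3}$$

Differentiating at $\eta=\theta$ gives $\mathbb E_\theta[\zeta_\theta s_\theta]=-\|\Phi(\theta)\|^2$. Hence

$$\zeta_\theta=-a_\theta(s_\theta+e_\theta),\qquad a_\theta=\frac{\|\Phi(\theta)\|^2}{I(\theta)},\qquad \mathrm{eff}_K(\theta)=\frac{I(\theta)}{I(\theta)+\|e_\theta\|^2},$$

where $e_\theta$ is orthogonal to $1$ and $\psi$ in $L^2(p_\theta)$.

Define the *Loewner kernel* of the mean map by

$$\Lambda(\theta,\eta)=\frac{\mu(\eta)-\mu(\theta)}{\eta-\theta},\qquad\Lambda(\theta,\theta)=I(\theta).$$

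Let $\rho(\theta,\eta)$ be the $L^2(p_\theta)$ distance from $p_\eta/p_\theta$ to $\operatorname{span}\{1,\psi\}$. Then (3) becomes

$$\langle\Phi(\theta),\Phi(\eta)\rangle=a_\theta\{\Lambda(\theta,\eta)+\epsilon_{\theta\eta}\},\qquad|\epsilon_{\theta\eta}|\le\frac{\|e_\theta\|\,\rho(\theta,\eta)}{|\eta-\theta|},\qquad\epsilon_{\theta\theta}=0.\tag{4}$$

The left side is a Gram kernel, so efficiency forces $\Lambda$ to be positive semidefinite.

Loewner's theorem [15] describes when this happens. If $\mu$ is $C^1$ and $\Lambda$ is positive semidefinite on an open interval $J\ni0$, then

$$\mu(\theta)=\mu(0)+\sigma^2\theta+\int\Big(\frac1{t-\theta}-\frac1t\Big)U(dt),\qquad\theta\in J,\tag{5}$$

where $\sigma\ge0$ and $U$ is a positive measure on $\mathbb R\setminus J$ with $\int t^{-2}U(dt)<\infty$.

Formula (5) says that $\psi(X)$ is an *extended generalized gamma convolution* [5]: a limit of shifted sums of independent gamma variables of either sign. We call such a family a *Thorin family*. Moving the origin within $\Theta$ only translates $U$. Since $\mu$ is analytic on $\Theta$, Stieltjes inversion gives $U(\Theta)=0$, and (5) holds on all of $\Theta$.

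**Theorem 5 (A Gap for All Kernels).** *Let $k=1$ and let $d$ be arbitrary. If the family is not Thorin, then every open interval in $\Theta$ contains points $\theta_1,\dots,\theta_N$ such that, for some $c>0$,*

$$\min_i\mathrm{eff}_K(\theta_i)\le1-c\qquad\text{for every kernel }K .$$

*The points and $c$ depend only on the interval and the law of $\psi(X)$.*

*Proof.* Shrink the interval so that $2\eta-\theta\in\Theta$ for all $\theta,\eta$ in it. Then $\rho$ is finite there. By Loewner's theorem, the interval contains points for which $\Lambda_{ij}=\Lambda(\theta_i,\theta_j)$ has a negative eigenvalue. All entries $\Lambda_{ij}$ are positive, because $\mu'>0$.

Suppose all $N$ efficiencies exceed $1-c$. By (4), the Gram matrix of the $\Phi(\theta_i)$ has entries $a_{\theta_i}\{\Lambda_{ij}+O(\sqrt c)\}$, with constants independent of $K$. Its symmetry gives $a_{\theta_i}/a_{\theta_1}=1+O(\sqrt c)$. So a positive semidefinite matrix lies within $O(\sqrt c)$ of $(\Lambda_{ij})$. This is impossible for small $c$. ∎

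**Example 1 (The loss can be almost total).** Let $\psi(x)=x$ and $h=\frac12\mathcal N(-1,\tau^2)+\frac12\mathcal N(1,\tau^2)$ with $\tau\le1$. Then $\mu(\theta)=\tanh\theta+\tau^2\theta$, and

$$\Lambda(1,-1)-I(\pm1)=\tanh1-\operatorname{sech}^21>\tfrac13 .$$

The likelihood ratios between $p_1$ and $p_{-1}$ are $e^{\pm2x}$. Linear interpolation at $x=\pm1$ shows that $\rho(\pm1,\mp1)\le C\tau$. If both efficiencies are positive, (4) and Cauchy–Schwarz give

$$(\Lambda(1,-1)+\epsilon_{1,-1})(\Lambda(1,-1)+\epsilon_{-1,1})\le I(1)^2 .$$

One of the two errors therefore has modulus at least $1/3$. Hence, *for every kernel*,

$$\min\{\mathrm{eff}_K(1),\mathrm{eff}_K(-1)\}\le C\tau^2 .$$

In contrast, DLE is fully efficient at both points with the two bounded features $p_\theta(x)^{-1}\int_x^\infty s_\theta p_\theta$, $\theta=\pm1$.

### 4.2 The Efficient Kernel

For a natural family with $d=1$, define

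$$K^*(x,y)=\frac1{h(x)h(y)}\int_{|x-y|/2}^\infty2r\;h\Big(\frac{x+y}2+r\Big)\,h\Big(\frac{x+y}2-r\Big)\,dr .\tag{6}$$

This function is unchanged when $h$ is rescaled or multiplied by $e^{\theta x}$. It involves neither $\theta$ nor $Z$.

**Theorem 6 (The Efficient Kernel).** *Let the family be natural with $d=1$.*

(a) *A kernel that is efficient on an interval equals a positive multiple of $K^*$ almost everywhere.*

(b) *The family is Thorin if and only if there is a kernel that is efficient at every $\theta\in\Theta$. In that case $K^*$ agrees almost everywhere with such a kernel.*

(c) *Whether or not the family is Thorin, let $T_\theta$ act on the first argument of $K^*$. Suppose each $K^*(\cdot,y)$ is a feature, and $K^*,T_\theta K^*\in L^2(p_\eta\otimes p_\theta)$ for all $\theta,\eta\in\Theta$. Then*

$$\hat\theta=-\sum_{i\ne j}T_0K^*(x_i,x_j)\Big/\sum_{i\ne j}K^*(x_i,x_j)$$

*satisfies $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,I(\theta)^{-1})$ for every $\theta\in\Theta$.*

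The proof is in Appendix A.4. Part (c) shows that, in these families, the loss in Theorem 5 comes entirely from requiring positive definiteness.

**Example 2.** For the standard Gaussian base, $K^*=1$. For the gamma base of shape $\alpha$, $K^*=xy/\alpha$. For $p_\theta(x)\propto x^{-2}e^{-1/x+\theta x}$ with $x>0$ and $\theta<0$,

$$K^*(x,y)=\frac{x^2y^2}{x+y}.$$

This last family is Thorin [9], and its normalizer is a Bessel function. Its kernel has infinite rank, so by (8) below $\Lambda$ has infinite rank and $\mu$ is not rational. Thus KSD with an elementary kernel is exactly efficient on a model where no finite DLE is. The exponentially tilted lognormal family is also Thorin [21].

**Example 3.** For $p_\theta(x)\propto e^{-x^4+\theta x}$, Corollary 2 rules out finitely many features. Since $Z$ is finite on $\mathbb R$, (5) would force $U=0$ and a Gaussian law, so Theorem 5 rules out kernels. Yet Theorem 6(c) gives an efficient estimator from the indefinite function

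$$K^*(x,y)=\int_0^\infty\exp\{-4(x^2+xy+y^2)u-2u^2\}\,du .$$

## 5 The Number of Stein Features Needed on Intractable Models

When exact efficiency is impossible, we ask how closely $b$ features can approach it. Let $k=1$, fix a compact interval $J\subset\Theta$ of positive length, and define

$$\mathcal L_b=\inf_{v_1,\dots,v_b}\ \sup_{\theta\in J}\ \{1-\mathrm{eff}(\theta)\}.$$

Suppose $\psi$ is bounded. We normalize so that $\int h=1$, $\inf\psi=-1$ and $\sup\psi=1$.

**Assumption 2.** For every $\gamma>0$ and all sufficiently small $\delta$, each of the sets $\{\psi>1-\delta\}$ and $\{\psi<-1+\delta\}$ has $h$-probability at least $\exp(-\delta^{-\gamma})$.

**Assumption 3.** $\mathcal X=\mathbb R^d$, $\nabla\psi$ is bounded, and $h$ satisfies a Poincaré inequality.

Both assumptions hold when $h$ is Gaussian and $\psi$ is a linear combination of the $\tanh x_i$. In that case the two probabilities are at least $\exp\{-C\log^2(1/\delta)\}$. So they hold along every line in the $\tanh$ model of [14].

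**Theorem 7 (Sharp Rate).** *Under Assumption 2, $\mathcal L_b\ge\exp\{-(2+o(1))\,b\log b\}$. Under Assumption 3, $\mathcal L_b\le(C/b)^{2b}$. Under both, the least number of features giving efficiency at least $1-\varepsilon$ on $J$ is*

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

The proof is in Appendix A.5. The leading term depends on neither the dimension nor the model. The lower bound also applies to multi-parameter models, by restriction to a line.

The rate is attained as follows. Take any $b$ distinct points $\theta_j\in J$, solve

$$T_0\nabla u_j=s_{\theta_j}e^{\theta_j\psi},$$

and use $v_j=e^{-\theta_j\psi}\nabla u_j$. This identifies rate-optimal features; we do not claim that they are cheap to compute.

A family with bounded $\psi$ is never Thorin, by the argument in Example 3. On these models, therefore, DLE approaches the Cramér–Rao bound faster than exponentially in $b$, while the worst-case efficiency of KSD stays bounded away from one over all kernels.

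## 6 Related Works

**Score Matching.** Koehler et al. [13] and Pabbaraju et al. [19] compare SM with maximum likelihood through Poincaré constants. Nagai and Yano [17, 18] study Stein estimators and their efficiency through Wasserstein and Stein score functions. Amari and Matsuda [1] single out the Gaussian among affine deformation models by comparing Wasserstein and likelihood estimators. Gaussian Jordan models go back to Jensen [11], and their role for SM to [8]. Jordan algebras also arise from $\Gamma$ acting on quadratic polynomials in [16]. Lemma 4 shows that the functions must be quadratic in the first place.

**Other efficient estimators.** Ebner et al. [7] attain efficiency in univariate models with parameter-dependent test functions built from the score. Uehara et al. [22] use a nonparametric density estimate. Neither method uses fixed features, so neither conflicts with our results. The observation that an exact Stein representation reveals a mean is the zero-variance principle [3], which is the starting point of Theorem 1(a).

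**Kernel Stein Discrepancy.** Barp et al. [4] prove asymptotic normality of minimum KSD estimators. The insensitivity of score-based methods to mixing proportions is discussed in [23]. Example 1 shows that even a kernel tailored to the model cannot cure it at two parameter values at once.

**Analytic tools.** The link between Loewner matrices and rational functions is classical [2, 15], as is the link between Pick functions and gamma convolutions [5]. The Laplace transform of $h(x)h(y)K^*(x,y)$ is a Bezoutian; see [20] for Bezoutians of entire functions. Interpolating solutions in the parameter, as in our upper bound, is standard for parametric equations [6].

## 7 Conclusion and Discussion

Exact efficiency of a Stein estimator is a structural property of the model. SM needs a Gaussian Jordan model. Finitely many features need a rational mean map. In one parameter, a positive definite kernel needs an operator monotone mean map. On the bounded models of Section 5 all three fail, but DLE loses very little if its features are well chosen.

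Theorems 1 and 3 allow any number of parameters, while Theorems 5–7 concern one parameter. The converses in Theorems 1 and 6 concern natural families. We have not classified efficient kernels for several parameters, nor determined the best rate for gradient features when $d>1$.

## A Proofs

### A.1 Proof of Theorem 1(b)

The hypotheses make $(1+\|x\|)\,\partial^\alpha h\,e^{\theta^\top x}$ integrable on $\mathbb R^k$ for $|\alpha|\le N$. We may therefore integrate by parts without boundary terms. The identity $Q\,\partial_aZ=P_aZ$ and uniqueness of Laplace transforms give

$$Q(-\partial)(x_ah)=P_a(-\partial)h .$$

Write $Q(\theta)-Q(\eta)=\sum_c(\theta_c-\eta_c)Q_c(\theta,\eta)$ with polynomials $Q_c$ of degree at most $N-1$. Define $P_{ac}$ from $P_a$ in the same way. Substituting $\eta=-\partial$ yields

$$\{Q(\theta)x_a-P_a(\theta)\}\,h=\sum_c(\theta_c+\partial_c)\big(h\,v^{a}_{\theta,c}\big),\qquad v^a_{\theta,c}=\frac{Q_c(\theta,-\partial)(x_ah)-P_{ac}(\theta,-\partial)h}{h}.$$

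That is, $T_\theta v^a_\theta=Q(\theta)\,s_{\theta,a}$.

Each field $v^a_\theta$ is a polynomial in $\theta$ of degree at most $N-1$, so it has $\binom{N+k-1}{k}$ coefficients. These coefficients are features: square integrability is assumed, and Stein's identity follows by integration by parts. Together they are efficient whenever $Q(\theta)\ne0$. ∎

### A.2 Proof of Lemma 4

**Step 1: growth.** Let $u_1,\dots,u_m$ be a basis of $\mathcal A$ and put $N=1+\sum u_i^2$. Since $\|\nabla u_i\|^2\in\mathcal A$, we have $\|\nabla u_i\|\le CN^{1/4}$, and so $\|\nabla N\|\le CN^{3/4}$. Thus $N^{1/4}$ is Lipschitz, and

$$|u(x)|\le C_u(1+\|x\|^2)\qquad(u\in\mathcal A).\tag{7}$$

**Step 2: two eikonal equations.** Let $u$ be smooth on a Euclidean space, with Hessian $H$.

*If $\|\nabla u\|$ is constant, then $u$ is affine.* Indeed $H\nabla u=0$, so the gradient flow is $x\mapsto x+t\nabla u(x)$. This is a diffeomorphism for all real $t$. Hence $\mathrm{Id}+tH$ is always invertible, and $H=0$.

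*If $\|\nabla u\|^2=2u$, then $u$ is half the squared distance to an affine subspace.* Now $H\nabla u=\nabla u$. The gradient flow is $x\mapsto x+(e^t-1)\nabla u(x)$, and it multiplies $\nabla u$ by $e^t$. Invertibility for $t>0$ gives $H\succeq0$. So $W=\{\nabla u=0\}$ is convex, and letting $t\to-\infty$ shows that it contains $\pi(x)=x-\nabla u(x)$.

Translate so that $0\in W$, and let $E=\operatorname{span}W$. The Hessian annihilates $E$ on the relative interior of $W$, hence on all of $W$. Differentiating

$$\nabla u(\pi(x)+s\nabla u(x))=s\nabla u(x)$$

at $s=0^+$ gives $H(\pi(x))\nabla u(x)=\nabla u(x)$. Thus $\nabla u(x)\perp E$, while $x-\nabla u(x)\in E$. So $\nabla u(x)$ is the projection of $x$ onto $E^\perp$, which proves the claim.

**Step 3: a distinguished element.** We use induction on $d$, the case $d=0$ being trivial. Assume $\mathcal A\neq\mathbb R$.

Every nonzero finite-dimensional real algebra has a nonzero element whose square is a multiple of itself [12]. Apply this to $\mathcal A/\mathbb R$ with product $\Gamma$. After scaling and adding a constant, we obtain a nonconstant $u\in\mathcal A$ solving one of the equations in Step 2. So, after a rigid motion, $x=(z,y)$ with $\dim z\ge1$, and one of the following holds.

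* Case 1: the affine functions in $\mathcal A$ are exactly the affine functions of $z$.
* Case 2: $\frac12\|z\|^2\in\mathcal A$.

**Step 4: every $u\in\mathcal A$ is a polynomial in $z$.**

In Case 1, $\partial_{z_i}=\Gamma(z_i,\cdot)$ preserves $\mathcal A$, and it suffices to show that it is nilpotent there. If it is not, complexify $\mathcal A$, extend $\Gamma$ bilinearly, and take an eigenfunction $u$ whose eigenvalue $\lambda\ne0$ has maximal modulus. Then $\partial_{z_i}\Gamma(u,u)=2\lambda\,\Gamma(u,u)$, so $\Gamma(u,u)=0$.

Where $u\neq0$, write $\nabla u/u=\alpha+i\beta$ with real vectors $\alpha,\beta$. Then $\|\alpha\|=\|\beta\|$ and $\|\alpha\|^2+\|\beta\|^2\ge|\lambda|^2$. Hence $\|\nabla\log|u|\|=\|\alpha\|\ge|\lambda|/\sqrt2$. Along a unit-speed ascent curve, $|u|$ grows exponentially. This contradicts (7).

In Case 2, $z^\top\nabla_z$ preserves $\mathcal A$. So $u(e^tz,y)$ belongs to $\mathcal A$ for each $t$, and it is an exponential polynomial in $t$ with exponents in a fixed finite set. Let $m'$ be a positive integer larger than their real parts. Subtract from $u$ its Taylor polynomial in $z$ of degree $m'$. At $(e^tz,y)$, the remainder is an exponential polynomial whose exponents have real part at most $m'$, and it is $O(e^{(m'+1)t})$ as $t\to-\infty$. It is therefore zero.

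**Step 5: conclusion.** By (7),

$$u=\tfrac12z^\top M(y)z+c(y)^\top z+u_0(y).$$

The part of $\Gamma(u,u)$ of degree four in $z$ is $\|\nabla_y(\frac12z^\top Mz)\|^2$, and it must vanish. So $M$ is constant, for every $u\in\mathcal A$. The part of degree two is then $\|Mz\|^2+\|\nabla_y(c^\top z)\|^2$. Since $\Gamma(u,u)\in\mathcal A$, this does not depend on $y$. By Step 2, each $c_i$ is affine.

In Case 1, $c_i(y)=\partial_{z_i}u-(Mz)_i$ is an affine function in $\mathcal A$, so it is constant. Then $\Gamma(u,u')(0,y)$ differs from $\Gamma(u_0,u_0')$ by a constant. In Case 2, $u_0=\lim_{t\to-\infty}u(e^tz,y)$ lies in $\mathcal A$.

In both cases the functions $u_0$ form a finite-dimensional space that contains the constants and is closed under $\Gamma$, in fewer variables. By induction they have degree at most two. ∎

### A.3 Proof of Theorem 3

Let $\mathcal A=\operatorname{span}\{1,\psi_1,\dots,\psi_k\}$. Clearly (ii) implies (i).

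**(iii) implies (ii).** By direct computation, $u\mapsto T_\theta\nabla u$ maps $\mathcal A$ into the mean-zero elements of $\mathcal A$, which are spanned by the scores. Its kernel consists of the constants, because $\mathbb E_\theta[u\,T_\theta\nabla u]=-\mathbb E_\theta\|\nabla u\|^2$. By dimension, it is onto.

**(i) implies (iii).** At an efficient parameter, the span of the $k$ functions $T_\theta\nabla\psi_a$ contains the $k$ independent scores. The two spans are therefore equal, and $T_\theta\nabla u\in\mathcal A$ for all $u\in\mathcal A$.

Subtracting this relation at two efficient parameters gives $\Gamma((\theta-\theta')^\top\psi,u)\in\mathcal A$. By affine independence, $\mathcal A$ is closed under $\Gamma$. By Lemma 4 its elements have the form $\frac12x^\top Mx+c^\top x+\text{const}$. Their Laplacians are constant, so also $\Gamma(\log h,u)\in\mathcal A$ for all $u\in\mathcal A$.

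Let $\mathcal J$ be the space of matrices $M$ that occur, and let $\mathcal N=\{c:c^\top x\in\mathcal A\}$. Closure under $\Gamma$ shows that $\mathcal J$ is closed under $MM'+M'M$ and that $\mathcal J\mathcal N\subset\mathcal N$. Let $\Pi$ be the orthogonal projection onto the sum of the ranges of the matrices in $\mathcal J$. For a basis $M_i$ of $\mathcal J$, $\Pi$ is a polynomial without constant term in $\sum M_i^2$. Hence $\Pi\in\mathcal J$.

Take $e=\frac12x^\top\Pi x+c^\top x\in\mathcal A$. The function $\Gamma(e,e)-2e$ shows that $(\mathrm{Id}-\Pi)c\in\mathcal N$. After subtracting this linear term and translating the origin, we may assume $e=\frac12x^\top\Pi x$.

Now let $u\in\mathcal A$ have linear part $c$. The function $\Gamma(e,u)-2u$ shows that $(\Pi-2\,\mathrm{Id})c\in\mathcal N$. The map $\Pi-2\,\mathrm{Id}$ is invertible and preserves $\mathcal N$, so $c\in\mathcal N$.

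Let $w$ be coordinates on the range of $\Pi$, $z$ on $(\mathrm{Id}-\Pi)\mathcal N$, and $y$ on the remaining orthogonal complement. With $\mathcal M=\Pi\mathcal N$, the space $\mathcal A$ has the stated form.

Finally, $w^\top\nabla_w\log h$ belongs to $\mathcal A$ and vanishes at $w=0$. So it equals $w^\top Mw+c^\top w$ with $M\in\mathcal J$ and $c\in\mathcal M$. Integrating along rays gives

$$\log h(w,z,y)=\log h(0,z,y)+\tfrac12w^\top Mw+c^\top w .$$

Each $\partial_{z_i}\log h$ lies in $\mathcal A$ and does not depend on $w$, so it is an affine function of $z$ alone. Hence $\log h(0,z,y)$ is a quadratic in $z$ plus a function of $y$. Integrability gives $S\succ0$. ∎

### A.4 Proof of Theorem 6

Shift the parameter so that $0\in\Theta$ and $h=p_0$. We use repeatedly that a function is determined almost everywhere by its expectations under $p_\eta$ for $\eta$ in an interval.

**The transform of $K^*$.** Put $x=m-s$ and $y=m+s$. For $\eta\neq\theta$, Tonelli's theorem gives

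$$\begin{aligned}\iint K^*(x,y)h(x)h(y)e^{\theta x+\eta y}\,dx\,dy&=2\int\!\!\int_0^\infty2r\,h(m+r)h(m-r)e^{(\theta+\eta)m}\int_{-r}^re^{(\eta-\theta)s}ds\;dr\,dm\\&=\frac1{\eta-\theta}\iint(y-x)h(x)h(y)e^{\theta x+\eta y}\,dx\,dy .\end{aligned}$$

For $\eta=\theta$, the first line equals $Z(\theta)^2I(\theta)$. Therefore

$$\iint K^*(x,y)\,p_\theta(x)p_\eta(y)\,dx\,dy=\Lambda(\theta,\eta).\tag{8}$$

**Part (a).** For an efficient kernel, (4) reads $\iint K\,p_\theta p_\eta=a_\theta\Lambda(\theta,\eta)$. By symmetry, $a_\theta$ is constant. Now (8) and uniqueness of Laplace transforms give the claim.

**Part (b).** Necessity is Theorem 5. Conversely, assume (5). Let $X\sim h$ and let $E$ be an independent standard exponential variable. For $t\in\operatorname{supp}U$, let $g_t$ be the density of $X+E/t$, and put $v_t=g_t/(th)$. Since $g_t'=t(h-g_t)$,

$$T_\theta v_t=1-(t-\theta)v_t .$$

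Under $p_\theta$, the function $(t-\theta)v_t$ is the likelihood ratio of $X+E/(t-\theta)$ to $X$. (The support of $X$ is unbounded in the direction of $t$, so this ratio exists.) Hence $\mathbb E_\theta v_t=1/(t-\theta)$ and $\mathbb E_\theta T_\theta v_t=0$. Define

$$K(x,y)=\sigma^2+\int v_t(x)v_t(y)\,U(dt).$$

If $\sigma>0$, the constant field is a feature, because a convolution with $\mathcal N(0,\sigma^2)$ has location Fisher information at most $\sigma^{-2}$.

Suppose for the moment that (2) holds. Then (5) gives

$$\langle\Phi(\theta),\Phi(\eta)\rangle=\sigma^2+\int\frac{U(dt)}{(t-\theta)(t-\eta)}=\Lambda(\theta,\eta).$$

By (3), $\mathbb E_\eta\zeta_\theta=\mu(\theta)-\mu(\eta)$ for all $\eta$. So $\zeta_\theta=-s_\theta$ and $K$ is efficient. By (8), $K=K^*$ almost everywhere.

It remains to verify (2). Tilting translates $U$, so it suffices to take $\theta=0$. By reflection it suffices to treat $t>0$. Let $\chi_t$ be the $\chi^2$ divergence of $X+E/t$ from $X$. Then $\mathbb E_0(T_0v_t)^2=\chi_t$ and $\mathbb E_0v_t^2=(1+\chi_t)/t^2$. We must show that $\int_{t>0}\chi_t\,U(dt)<\infty$.

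Let $t_0>0$ be the least positive point of $\operatorname{supp}U$. Take $t_1>t_0$ and put $m=U[t_0,t_1]\in(0,\infty)$. Then $X$ has an independent summand $\int_{[t_0,t_1]}t^{-1}\,d\mathcal G(t)$, where $\mathcal G$ is a gamma random measure with shape $U$ on this interval. The total mass of $\mathcal G$ is independent of its normalization. So the summand has the form $Y/R$, with $Y\sim\mathrm{Gamma}(m)$ independent of $R\in[t_0,t_1]$.

The $\chi^2$ divergence is jointly convex and decreases under convolution. Hence

$$\chi_t\le\sup_{t/t_1\le r\le t/t_0}\mathbb E\{\ell_r(Y)-1\}^2,\qquad\ell_r(y)=r\int_0^y\Big(1-\frac uy\Big)^{m-1}e^{-(r-1)u}\,du,$$

where $\ell_r$ is the likelihood ratio of $Y+E/r$ to $Y$.

First take $t_1=3t_0/2$, so that $r\ge2/3$. For $r\le2$ we have $\ell_r(y)\le2ye^{y/3}/m$, which is square integrable. For $r\ge2$, splitting the integral at $y/2$ gives

$$\ell_r(y)\le4+rye^{-(r-1)y/2}/m\le C .$$

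Thus $\chi_t$ is bounded. This suffices if $U(0,\infty)<\infty$.

Otherwise, take $t_1$ with $m>2$. The bounds $1-(m-1)u/y\le(1-u/y)_+^{m-1}\le1$ give

$$|\ell_r(y)-1|\le C(1+1/y)/r\qquad(r\ge2).$$

Since $\mathbb EY^{-2}<\infty$, we get $\chi_t\le C/t^2$ for $t\ge2t_1$. This is $U$-integrable, so (2) holds.

**Part (c).** Since $T_\theta K^*=T_0K^*+\theta K^*$,

$$\hat\theta-\theta=-\sum_{i\ne j}T_\theta K^*(x_i,x_j)\Big/\sum_{i\neq j}K^*(x_i,x_j).$$

Divide both sums by $n(n-1)$. By (8), the denominator converges to $I(\theta)$.

Integrating $T_\theta K^*$ against $p_\theta$ in its first argument gives $0$. Integrating in its second argument gives a function $\zeta$ with $\mathbb E_\eta\zeta=(\theta-\eta)\Lambda(\theta,\eta)$, by (1) and (8). Hence $\zeta=-s_\theta$. The Hoeffding decomposition now gives

$$\hat\theta-\theta=\mathbb P_ns_\theta/I(\theta)+o_p(n^{-1/2}).\qquad∎$$

### A.5 Proof of Theorem 7

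Since $|\psi|\le1$, $Z$ is entire and $|Z(\eta)|\le e^{|\operatorname{Re}\eta|}$. For $\theta\in J$, the norms of $L^2(p_\theta)$ and $L^2(h)$ are uniformly equivalent, and $I(\theta)$ and $Z(\theta)$ are bounded above and away from zero.

**Upper bound.** By the Poincaré inequality and the Lax–Milgram theorem, there is a bounded linear map $\mathcal S$ from mean-zero functions in $L^2(h)$ to gradient fields in $L^2(h)$ with $T_0\mathcal Sg=g$. By elliptic regularity, $\mathcal Sg$ is smooth when $g$ is. For $\theta\in\mathbb C$, set

$$v_\theta=e^{-\theta\psi}\,\mathcal S\big[\{Z(\theta)\psi-Z'(\theta)\}e^{\theta\psi}\big].$$

The function in brackets has mean zero under $h$, and

$$T_\eta v_\theta=Z(\theta)\psi-Z'(\theta)+(\eta-\theta)\langle\nabla\psi,v_\theta\rangle .$$

For real $\theta$, both $v_\theta$ and $T_\eta v_\theta$ are square integrable. A cutoff argument then gives Stein's identity, so $v_\theta$ is a feature.

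For $\eta\in J$, the map $\theta\mapsto T_\eta v_\theta$ is entire with values in $L^2(h)$, and its norm is at most $Ce^{4|\theta|}$. Interpolate it at $b$ distinct points $\theta_j\in J$. Hermite's remainder formula on the circle $|\theta|=b$ bounds the error on $J$ by $(C/b)^b$ for large $b$. At $\theta=\eta$, this says that $Z(\eta)s_\eta$ is within $(C/b)^b$ of $\operatorname{span}\{T_\eta v_{\theta_j}\}$. Hence $\mathcal L_b\le(C/b)^{2b}$.

**Lower bound.** Fix $\gamma\in(0,1)$, let $b$ be large, and put $L=b^\gamma$ and $R=b^{1+2\gamma}$. Constants below do not depend on the features.

*Step 1: $Z$ has $b+1$ separated zeros near the imaginary axis.* Let $\Delta=\max_\pm\{R-\log Z(\pm R)\}$. Assumption 2 with $\delta=1/R$ gives $\Delta=o(L)$.

The function $u(\eta)=\operatorname{Re}\eta-\log|Z(\eta)|$ is nonnegative and superharmonic in the right half-plane. So it dominates its Poisson integral over the line $\operatorname{Re}\eta=L$. Evaluating at $\eta=R\ge2L$ gives

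$$\frac1R\int_0^Ru(L+iy)\,dy\le4\pi\Delta .$$

The same argument applies in the left half-plane. By Markov's inequality, on a set of $y\in[0,R]$ of measure at least $R/2$,

$$\log|Z(\pm L+iy)|\ge L-16\pi\Delta .\tag{9}$$

Since $R/(bL)\to\infty$, this set contains points $y_0<\dots<y_b$ that are at least $10L$ from each other and from $0$.

For large $b$, each disc $|\eta-iy_j|<2L$ contains a zero $\eta_j$ of $Z$. Suppose not. Then, along a sequence of $b$ and $j$, the functions $L^{-1}\log|Z(iy_j+Lz)|$ are harmonic on $|z|<2$ and bounded above by $|\operatorname{Re}z|$. By (9) they tend to $1$ at $z=\pm1$. Harnack's inequality gives a harmonic subsequential limit. By the maximum principle on each half-disc, the limit equals $|\operatorname{Re}z|$. This function is not harmonic, a contradiction.

*Step 2: small circles on which $Z$ is not too small.* Put $F(z)=Z(iy_j+Lz)$. Then $|F|\le e^{8L}$ on $|z|\le8$, and $|F(1)|\ge1$. By the Poisson–Jensen formula, $F$ has at most $CL$ zeros $z_l$ in $|z|\le4$. Dividing them out and applying Harnack's inequality gives

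$$|F(z)|\ge e^{-CL}\prod_l|z-z_l|\qquad(|z|\le3).$$

By the pigeonhole principle, there is a circle $\mathcal C_j$ centered at $\eta_j$, of radius between $b^{-3}$ and $2b^{-3}$, that stays at distance at least $b^{-4}$ from all zeros of $Z$. On this circle, $|Z|\ge\exp(-CL\log b)$.

*Step 3: good features give a matrix of low rank.* Suppose $b$ features satisfy $1-\mathrm{eff}(\theta)\le\varepsilon^2$ on $J$. Take equally spaced points $\theta_0,\dots,\theta_b$ spanning $J$. There are fields $w_i$ in the span of the features with

$$\|s_{\theta_i}-T_{\theta_i}w_i\|_{L^2(h)}\le C\varepsilon .$$

Stein's identity $\int T_\eta w_i\,e^{\eta\psi}h=0$ extends to complex $\eta$ by analyticity. Integrating against $e^{\eta\psi}h$ therefore gives

$$Z'(\eta)-\mu(\theta_i)Z(\eta)=(\theta_i-\eta)\int\langle\nabla\psi,w_i\rangle e^{\eta\psi}h\,dx+O\big(\varepsilon e^{|\operatorname{Re}\eta|}\big).$$

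Divide by $2\pi i\,(\theta_i-\eta)Z(\eta)$ and integrate over $\mathcal C_j$. The result is

$$M_{ij}:=\sum_{\omega}\frac1{\theta_i-\omega}=\lambda_j(w_i)+E_{ij},\qquad|E_{ij}|\le\varepsilon\exp(CL\log b).$$

Here $\omega$ runs over the zeros of $Z$ inside $\mathcal C_j$, with multiplicity, and $\lambda_j$ is a linear functional that does not depend on $i$. The $b+1$ fields $w_i$ are linearly dependent, so $M-E$ is singular.

*Step 4: $M$ is not too close to a singular matrix.* Let $B_{ij}=1/(\theta_i-\eta_j)$, and let $m_j\ge1$ count the zeros inside $\mathcal C_j$. By multilinearity, a minor of $M$ is a sum of $\prod m_j$ Cauchy determinants, where the product is over its columns.

Cauchy's formula writes each of these determinants as a product and quotient of $O(b^2)$ differences. Every difference involving an $\eta_j$ has modulus at least $1$, and it changes by $O(b^{-3})$ when $\eta_j$ is replaced by a zero inside $\mathcal C_j$. So each determinant is $1+O(1/b)$ times the corresponding minor of $B$. Hence $M$ is invertible, and

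$$|(M^{-1})_{ji}|\le2|(B^{-1})_{ji}|=\frac{2\prod_l|\theta_i-\eta_l|\ \prod_{l\ne i}|\theta_l-\eta_j|}{\prod_{l\ne i}|\theta_i-\theta_l|\ \prod_{l\ne j}|\eta_j-\eta_l|}.$$

The numerator is at most $(CR)^{2b+1}$. The first product in the denominator is $(|J|/b)^b\,i!\,(b-i)!\ge c^b$. Since $|\eta_j-\eta_l|\ge|j-l|$, the second is at least $j!\,(b-j)!\ge(cb)^b$. Therefore

$$\|M^{-1}\|\le\exp\{(1+4\gamma+o(1))\,b\log b\}.$$

Because $M-E$ is singular, $\|M^{-1}\|\,\|E\|\ge1$. As $L=o(b)$, this gives

$$\varepsilon\ge\exp\{-(1+4\gamma+o(1))\,b\log b\}.$$

Since $\gamma$ is arbitrary, $\mathcal L_b\ge\exp\{-(2+o(1))\,b\log b\}$. The last claim of the theorem follows by inverting $\log(1/\mathcal L_b)\sim2b\log b$. ∎
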